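\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{itheorem}[theorem]{Informal Theorem}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rev}{\mathrm{Rev}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\eps}{\epsilon}

\title{Complementarity and the Limits of Online Auction Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dud\'ik et al.\ gave oracle-efficient no-regret algorithms for auctions whose prices lie on a finite grid, and extended them to real prices in several special cases. We determine how far such guarantees can be extended, by any algorithm.

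Our main results concern VCG auctions with bidder-specific reserves. In every downward-closed environment and for every approximation ratio, their Generalized Follow-the-Perturbed-Leader algorithm is minimax optimal up to an additive $\tilde O(\sqrt T)$. No-regret learning is possible if and only if the environment is downward closed and $\kappa\le 1$, where $\kappa$ is the largest number of bidders whose individual departures would raise one bidder's VCG price. These environments strictly include the matroids, and they are described by excluded minors on at most eight bidders. For larger $\kappa$, the fraction of the optimal revenue that can be guaranteed is exactly $1/\kappa$. If the seller may run arbitrary truthful auctions, the worst-case fraction for $n$ bidders in a downward-closed environment is $\Theta(1/\log n)$.

We also show that: (1) the optimal ratio for pricing $k$ items in unit supply for unit-demand bidders is $\Theta(1/\min\{n,\sqrt k\})$; (2) the ratio $1/2$ for multi-unit welfare is optimal among guarantees independent of the number of units; and (3) no-regret bidding with real bids in simultaneous second-price auctions is possible only for additive valuations.
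\end{abstract}

\section{Introduction}

A seller who runs the same kind of auction every day would like to tune its parameters from past bids. Dud\'ik, Haghtalab, Luo, Schapire, Syrgkanis and Vaughan~\cite{DHL} formalized this task as \emph{online auction design}. The seller picks an auction from a fixed class, an adversary picks the bids, and after $T$ rounds the seller is compared with the best auction in the class. Their Generalized Follow-the-Perturbed-Leader algorithm (Generalized FTPL) reduces this problem to offline optimization for several classes of auctions with prices on a grid.

To compete with real prices, they show that a fine grid contains a nearly optimal auction. This step is much less general than the algorithm. For VCG auctions with bidder-specific reserves, the algorithm handles general feasibility constraints, but the grid is shown to suffice only when selling identical units. For item pricing, the algorithm handles any supply, but the grid is shown to suffice only for unlimited supply. For multi-unit welfare, the finite range that they use loses a factor of two.

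We ask whether these restrictions come from the method or from the problem. A learner need not use a fixed grid: it can place prices at past bids, refine its choices adaptively, and spend unlimited time. Our lower bounds apply to all such learners, against an oblivious adversary and with full feedback. Whenever the seller must stay in the given class, the matching ratio is achieved by Generalized FTPL. Related work, and the sources of the ideas we use, are discussed in Appendix~\ref{app:related}.

\subsection{Optimality of Discretization}

The \emph{$C$-regret} of a learner is $C$ times the payoff of the best action in hindsight, minus the learner's expected payoff. We call the ratio $C$ \emph{attainable} if some learner has $C$-regret $o(T)$. Our starting point is a converse to the discretization argument, stated formally in Theorem~\ref{thm:grid}.

\begin{itheorem}
Suppose that the payoff is Lipschitz except where a parameter crosses the corresponding bid. Then any loss suffered by the best auction on a fine grid can be forced on every online learner.
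\end{itheorem}

Questions about learnability therefore become static questions about how revenue jumps.

\subsection{Main Application: VCG with Bidder-Specific Reserves}

Rounding reserves down admits extra bidders. VCG revenue is monotone in the set of bidders exactly in matroid environments~\cite{DRS}, so one might expect matroids to be the boundary of learnability. They are not. A bidder admitted by rounding pays almost his whole value if he wins, and this makes up for the discount that he brings to one other winner. It cannot make up for two.

Say that bidder $j$ \emph{supports} bidder $i$ at a bid profile if removing $j$ would raise the VCG price faced by $i$. Let $\kappa$ be the largest number of supporters of one bidder at one profile. Theorems~\ref{thm:char} and~\ref{thm:ratio} give the following.

\begin{itheorem}
The minimax regret is $\tilde O(\sqrt T)$ if the environment is downward closed and $\kappa\le1$, and it is $\Omega(T)$ otherwise. In downward-closed environments with $\kappa\ge1$, Generalized FTPL attains the ratio $1/\kappa$, and no larger function of $\kappa$ is attainable in general.
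\end{itheorem}

For example, if the maximal feasible sets are $\{1,2\}$ and $\{3\}$, then VCG revenue is not monotone, yet no-regret learning is possible. If they are $\{1,2,3\}$ and $\{4\}$, it is impossible. More generally, single-minded bidders admit no-regret learning exactly when no connected component of their conflict graph contains three bidders who can be served together.

\subsection{Extensions and Additional Applications}

Table~\ref{tab:results} summarizes our results.

\paragraph{Arbitrary Truthful Auctions (Section~\ref{sec:improper}).}
If the seller may leave the class and run any truthful auction, the worst-case ratio improves from inverse polynomial in $n$ to $\Theta(1/\log n)$. No constant ratio is attainable, even for single-minded bidders who each want at most two items.

\paragraph{Limited Supply (Section~\ref{sec:pricing}).}
For unit-demand bidders, passing from unlimited supply to unit supply lowers the optimal ratio from $1$ to $\Theta(1/\min\{n,\sqrt k\})$. The guarantee is proved by withholding a random set of items.

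\paragraph{Additional Applications (Section~\ref{sec:additional}).}
We give short impossibility results for multi-unit welfare maximization and for bidding in simultaneous auctions.

\begin{table}[t]
\centering\small
\caption{Best attainable ratios. For VCG, the ratio is the worst case over the stated family of downward-closed environments.}\label{tab:results}
\begin{tabular}{|l|l|l|c|}
\hline
Problem & Guarantee in \cite{DHL} & Best ratio & Section\\ \hline
VCG with reserves, $\kappa\le d$, $d\ge1$ & $1$ for identical units & exactly $1/d$ & \ref{sec:vcg}\\ \hline
VCG benchmark, any truthful auction & --- & $\Theta(1/\log n)$ & \ref{sec:improper}\\ \hline
unit-demand pricing, unit supply & $1$ for unlimited supply & $\Theta(1/\min\{n,\sqrt k\})$ & \ref{sec:pricing}\\ \hline
$s$-unit welfare, uniformly in $s$ & $1/2$ & exactly $1/2$ & \ref{sec:units}\\ \hline
simultaneous second-price bidding & $1$ for discretized bids & $1$ iff additive & \ref{sec:sispa}\\ \hline
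\end{tabular}
\end{table}

\section{Discretization and Online Learning}\label{sec:grid}

In round $t=1,\dots,T$, the learner picks $x_t\in\X$, sees $y_t\in\Y$, and earns $f(x_t,y_t)$. For $C\in(0,1]$, its $C$-regret is
\[
\sup_{y_1,\dots,y_T}\Bigl(C\sup_{x\in\X}\sum_{t=1}^Tf(x,y_t)-\E\sum_{t=1}^Tf(x_t,y_t)\Bigr).
\]
Let $\reg_C(T)$ be the infimum of this quantity over all randomized learners. Thus $C$ is attainable if $\reg_C(T)\le o(T)$. Regret without a prefix means $1$-regret. For a distribution $q$ on $\Y$ we write $f(x,q)=\E_{y\sim q}f(x,y)$.

All of our adversaries use nested random intervals, a standard device in lower bounds for thresholds~\cite{Littlestone,GR}.

\paragraph{Construction of a hidden point:}
Fix an integer $M$ and, for some coordinates $i$, initial intervals $(\ell_{0,i},u_{0,i}]$. In round $t$, split each current interval into $M$ equal half-open parts, and let $(\ell_{t,i},u_{t,i}]$ be one of them, chosen uniformly and independently. The \emph{hidden point} has coordinates $z_i=u_{T,i}$, so $\ell_{t,i}<z_i\le u_{t,i}$ in every round. In contrast, a number chosen before round $t$ lies in $(\ell_{t,i},u_{t,i}]$ with probability at most $1/M$. The process does not depend on the learner's actions.

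\begin{definition}[Threshold Problem]
Let $\X=\Y=[0,1]^n$ and $A(x,y)=\{i:x_i\le y_i\}$. A bounded payoff $f$ defines a \emph{threshold problem} with constant $\Lambda$ if
\[
|f(x,y)-f(x',y')|\le\Lambda\max\{\|x-x'\|_\infty,\|y-y'\|_\infty\}\quad\text{whenever }A(x,y)=A(x',y').
\]
For the grid $\X_m=\{0,1/m,\dots,1\}^n$, define
\[
\gap_m(C)=\sup_{q,\,x^*}\Bigl(Cf(x^*,q)-\max_{x\in\X_m}f(x,q)\Bigr),
\]
where $x^*\in\X$ and $q$ ranges over finitely supported distributions.
\end{definition}

\begin{theorem}\label{thm:grid}
In a threshold problem, a learner with regret $\rho$ relative to $\X_m$ has $C$-regret at most $\gap_m(C)\,T+\rho$ relative to $\X$. Conversely, for all $m$ and $T$,
\[
\reg_C(T)\ge\bigl(\gap_m(C)-2\Lambda/m\bigr)T.
\]
\end{theorem}

\begin{proof}
For the first claim, take $q$ to be the empirical distribution of $y_1,\dots,y_T$.

For the second, fix $q$ and $x^*$, and let $\lfloor\cdot\rfloor$ denote rounding down to a multiple of $1/m$. Put $c_i=\lfloor x_i^*\rfloor$. Call $i$ \emph{hidden} if $x^*_i\ne c_i$, and give it the initial interval $(c_i,c_i+\frac1{2m}]$. For other $i$, set $z_i=x_i^*$. In round $t$ the adversary draws a fresh $y\sim q$ and plays $\hat y$, where
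\[
\hat y_i=\begin{cases}
u_{t,i}&\text{if $i$ is hidden, $\lfloor y_i\rfloor=c_i$ and $y_i\ge x^*_i$,}\\
\ell_{t,i}&\text{if $i$ is hidden, $\lfloor y_i\rfloor=c_i$ and $y_i<x^*_i$,}\\
\lfloor y_i\rfloor&\text{otherwise.}
\end{cases}
\]
Then $A(z,\hat y)=A(x^*,y)$, and no coordinate has moved by more than $1/m$. So $z$ earns at least $f(x^*,q)-\Lambda/m$ per round in expectation.

Now condition on the intervals of round $t$ and on the learner's action $x$, both of which are independent of $y$. Except with probability $n/M$, no hidden coordinate of $x$ lies in its interval. Assume this. For a grid value $g$, let $\phi_i(g)=\ell_{t,i}$ if $i$ is hidden and $g=c_i$, and let $\phi_i(g)=g$ otherwise. Thus $g\le\phi_i(g)<g+1/m$. Let $x'_i$ be the least grid value with $\phi_i(x'_i)\ge x_i$. Then $|x_i'-x_i|\le1/m$, and for every $y$,
\[
x_i'\le y_i\iff x_i'\le\lfloor y_i\rfloor\iff x_i\le\phi_i(\lfloor y_i\rfloor)\iff x_i\le\hat y_i.
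\]
The learner's conditional expected payoff is therefore at most $f(x',q)+\Lambda/m$, with $x'\in\X_m$. Since $f$ is bounded, letting $M\to\infty$ and taking the supremum over $q$ and $x^*$ proves the claim.
\end{proof}

In particular, if $\inf_m\gap_m(C)>0$, then $\reg_C(T)=\Omega(T)$.

\paragraph{A Note on Precision.}
Our lower bounds use the real-valued bids that the model of~\cite{DHL} allows. Taking $m$ and $M$ to be large fixed powers of two gives linear regret with $O(T)$-bit bids. For reserve prices this much precision is necessary: with $b$-bit bids some optimal reserves have $b$ bits, and multiplicative weights~\cite{FS} has regret $O(n\sqrt{nbT})$. The constants in our $\Omega(T)$ bounds depend on the instance, and some are exponentially small in its size.

\section{VCG with Bidder-Specific Reserves}\label{sec:vcg}

Following~\cite{DHL}, an \emph{environment} is a family $\cS\subseteq2^{[n]}$ of feasible sets that contains $\emptyset$ and all singletons. Given reserves $r$ and bids $v$ in $[0,1]^n$, the bidders outside $A=A(r,v)$ are removed, and a feasible subset of $A$ of maximum total bid is served. Each winner pays the maximum of his reserve and his VCG price.

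Write $v(I)=\sum_{i\in I}v_i$. Let $v_{-j}$ be $v$ with coordinate $j$ set to zero, and let $v_A$ be $v$ with all coordinates outside $A$ set to zero. Let $W_A(v)=\max\{v(I):I\in\cS,\ I\subseteq A\}$. The difference $W_A(v)-W_A(v_{-j})$ is zero for a loser $j$, and for a winner it is his bid minus his VCG price. Hence, however ties are broken,
\begin{equation}\label{eq:rev}
\rev(r,v)=W_A(v)-\sum_{j\in A}\min\bigl\{v_j-r_j,\ W_A(v)-W_A(v_{-j})\bigr\}.
\end{equation}
This is a threshold problem with $\Lambda=3n^2$. We use the following result.

\begin{theorem}[{\cite[Theorem 3.4]{DHL}}]\label{thm:ftpl}
In any environment, Generalized FTPL run on the reserves $\{1/m,\dots,1\}^n$ has regret $O(n^2\sqrt T\log m)$ relative to that set. Each round takes one call to an offline oracle and $O(T+nm\log m)$ further time.
\end{theorem}

\begin{corollary}\label{cor:opt}
Let $\cS$ be downward closed and $m=\lceil n\sqrt T\rceil$. For every $C$, the $C$-regret of Generalized FTPL relative to all real reserves is at most
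\[
\gap_m(C)\,T+O(n^2\sqrt T\log(nT))\ \le\ \reg_C(T)+O(n^2\sqrt T\log(nT)).
\]
\end{corollary}

\begin{proof}
By Theorems~\ref{thm:grid} and~\ref{thm:ftpl}, we need only account for the missing reserve $0$. Raising zero reserves to $1/m$ removes only bidders who bid less than $1/m$. By downward closure, this has the same effect as lowering their bids to zero, which costs at most $\Lambda/m$. By~\eqref{eq:rev}, raising the reserves of the bidders who remain costs nothing.
\end{proof}

\subsection{Complementarity and Rounding}

Let $\cS$ be downward closed and write $W=W_{[n]}$, so that $W_A(v)=W(v_A)$. For $v\ge0$, define the price faced by bidder $i$ and his marginal contribution as
\[
\tau_i(v)=W(v_{-i})-\max_{I\in\cS,\ i\in I}v(I\setminus\{i\}),\qquad
D_i(v)=W(v)-W(v_{-i})=\max\{0,v_i-\tau_i(v)\}.
\]
The price $\tau_i(v)$ does not depend on $v_i$. Expanding both sides shows that
\begin{equation}\label{eq:sym}
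D_j(v)-D_j(v_{-i})=D_i(v)-D_i(v_{-j}).
\end{equation}

\begin{definition}[Complementarity]
Bidder $j$ \emph{supports} bidder $i$ at $v$ if $\tau_i(v_{-j})>\tau_i(v)$. The \emph{complementarity} $\kappa(\cS)$ is the maximum, over $i$ and $v\ge0$, of the number of bidders who support $i$ at $v$.
\end{definition}

\begin{example}\label{ex:kappa}
A supporter of $i$ belongs to every set that attains the maximum in the definition of $\tau_i$. So if at most $d+1$ bidders can be served together, then $\kappa\le d$.

In a matroid, $\tau_i(v)$ is the largest $\theta$ such that the other bidders with bids at least $\theta$ span $i$, or zero if there is no such $\theta$. It is nondecreasing in $v$, so $\kappa=0$.
\end{example}

The next lemma bounds the damage done by rounding reserves down.

\begin{lemma}\label{lem:round}
Suppose $\kappa(\cS)\le d$ with $d\ge1$, and $r_i-\eps\le r_i'\le r_i$ for all $i$. Let $A=A(r,v)$, $A'=A(r',v)$ and $\Delta=W(v_{A'})-W(v_A)$. Then
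\[
\rev(r,v)\ \le\ \rev(r',v)+n\eps+(d-1)\Delta\ \le\ d\,\bigl(\rev(r',v)+n\eps\bigr).
\]
\end{lemma}

\begin{proof}
For $A\subseteq B\subseteq A'$, let
\[
G(B)=W(v_B)-\sum_{j\in A}\min\{v_j-r_j,\ D_j(v_B)\}.
\]
By~\eqref{eq:rev}, $G(A)=\rev(r,v)$. Also $G(A')\le\rev(r',v)+n\eps$, because $v_j-r_j'\le v_j-r_j+\eps$ for $j\in A$ and $v_j-r'_j\le\eps$ for $j\in A'\setminus A$.

Add the bidders of $A'\setminus A$ one at a time. Suppose that adding $i$ produces the set $B$. The welfare rises by $\eta=D_i(v_B)$. By~\eqref{eq:sym}, each $D_j$ with $j\in A$ rises by at most $\eta$, and it rises only if $j$ supports $i$ at $v_B$. So $G$ falls by at most $(d-1)\eta$. The increments $\eta$ sum to $\Delta$, which gives the first inequality.

Let $I$ be the set served under $r'$. Since $I\cap A$ is feasible, $\Delta\le v(I\setminus A)$. Each $i\in I\setminus A$ pays at least $r_i'\ge v_i-\eps$. Hence $\Delta\le\rev(r',v)+n\eps$, which gives the second inequality.
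\end{proof}

\subsection{When No-Regret Learning Is Possible}

We first show that a single upward jump in revenue rules out no-regret learning. Profiles with one bidder are used to keep the learner close to the jump.

\begin{lemma}\label{lem:jump}
In any environment, suppose that $r\in(0,1]^n$, $v_i=r_i<1$, and removing bidder $i$ increases $\rev(r,v)$ by $h>0$. Then $\reg_1(T)=\Omega(T)$.
\end{lemma}

\begin{proof}
On the profile $r_je_j$, where only $j$ has a positive bid, reserves $x$ earn $x_j\mathbf 1[x_j\le r_j]$. Let
\[
\lambda(x)=\sum_j\bigl(r_j-x_j\mathbf 1[x_j\le r_j]\bigr).
\]
Choose $\rho>0$ smaller than every $r_j$ and every positive difference $r_j-v_j$. If $\lambda(x)<\rho$, then $x\le r$, $\|x-r\|_\infty\le\lambda(x)$ and $A(x,v)=A(r,v)$. Revenue always lies in $[0,n]$. So with $B=\max\{\Lambda,n/\rho\}$, we have $\rev(x,v)\le\rev(r,v)+B\lambda(x)$ for all $x$.

Give weight $1$ to $v$ and weight $B$ to each profile $r_je_j$. The last inequality says that $r$ maximizes the weighted revenue. Given $m$, choose $\delta>0$ so that $(r_i,r_i+\delta]$ contains no multiple of $1/m$, and replace the profile $r_ie_i$ by $(r_i+\delta)e_i$. The weighted revenue of every point of $\X_m$ is unchanged. The reserves $r+\delta e_i$ remove bidder $i$ from $v$ and lose nothing on the other profiles, so they beat the old maximum by at least $h$. Thus $\gap_m(1)\ge h/(1+nB)$ for all $m$, and Theorem~\ref{thm:grid} applies.
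\end{proof}

\begin{theorem}\label{thm:char}
Consider online auction design for VCG auctions with real bidder-specific reserves in an environment $\cS$. If $\cS$ is downward closed and $\kappa(\cS)\le1$, then Generalized FTPL has regret $O(n^2\sqrt T\log(nT))$. In every other environment, every learner has regret $\Omega(T)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:round} with $d=1$ gives $\gap_m(1)\le n/m$, so the upper bound follows from Corollary~\ref{cor:opt}. For the lower bound we exhibit the jump required by Lemma~\ref{lem:jump}. In both cases below, bids are rescaled to be less than $1$ before the reserves are chosen.

\emph{Suppose $\cS$ is downward closed and distinct bidders $j,j'$ support $i$ at $v$.} Reset $v_i=\tau_i(v)+\eta$, with $\eta>0$ so small that $v_i$ is below both $\tau_i(v_{-j})$ and $\tau_i(v_{-j'})$. Then $D_i(v)=\eta$ and $D_i(v_{-j})=D_i(v_{-j'})=0$. By~\eqref{eq:sym}, removing $i$ lowers each of $W$, $D_j$ and $D_{j'}$ by exactly $\eta$. In particular $v_j\ge D_j(v)\ge\eta$, and likewise for $j'$.

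Give $j$ and $j'$ the reserve $\eta/4$. Give every other bidder a reserve equal to his bid if that bid is positive, and equal to $1$ otherwise. Put $V=W(v)-D_j(v)-D_{j'}(v)$. By~\eqref{eq:rev}, the revenue is at most $V+\eta/2$ with $i$ present, and at least $V+\eta$ with $i$ removed.

\emph{Suppose $\cS$ is not downward closed.} Then there are $F\in\cS$ and $i\in F$ with $F'=F\setminus\{i\}\notin\cS$. Let the bidders in $F'$ bid equal positive amounts. An optimal feasible subset of $F'$ omits some $j\in F'$. Raise $v_j$, if necessary, until some optimal subset of $F'$ first contains $j$. At this point $j$ is in one optimal subset and absent from another, so he pays $v_j$ when served.

Choose $\eta>0$ with $n\eta$ below every bid in $F'$. Let $v_i=\eta$, and give all of $F$ the reserve $\eta$. Bidders outside $F$ have bid $0$ and reserve $1$. With $i$ removed, the revenue is at least $v_j$. With $i$ present, all of $F$ is served at VCG price zero, and the revenue is $|F|\eta<v_j$.
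\end{proof}

\subsection{The Optimal Ratio}

\begin{theorem}\label{thm:ratio}
Let $d\ge1$ be an integer. In every downward-closed environment with $\kappa\le d$, Generalized FTPL has $(1/d)$-regret $O(n^2\sqrt T\log(nT))$. For every $K\ge2$ there is such an environment, with $K(K+d)$ bidders, in which $\reg_C(T)=\Omega(T)$ for all $C>1/d+3/K$.
\end{theorem}

The first claim follows from Lemma~\ref{lem:round} and Corollary~\ref{cor:opt}. For the second, we let one bidder set the price for $d$ others. He does so only if he is admitted while all of his near-copies are excluded.

\paragraph{Construction of $\cS$:}
There are $K$ disjoint teams $P_1,\dots,P_K$ of $d$ bidders each, and $K^2$ \emph{outsiders} $(\sigma,g)\in[K]^2$. A set is feasible if it meets at most one team, contains at most one outsider, and is not of the form $P_g\cup\{(\sigma,g)\}$. This family is downward closed, and $\kappa\le d$ by Example~\ref{ex:kappa}.

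\begin{proof}[Proof of the lower bound]
Fix $m$. Let $b_\sigma=2^{-\sigma}$, and take $\delta>0$ so small that no interval $(b_\sigma,b_\sigma+\delta]$ contains a multiple of $1/m$. For each $(\sigma,g)$ we use one profile, of weight $1/(Kb_\sigma)$. In it, outsider $(\sigma,g)$ bids $b_\sigma+\delta$, the team $P_g$ and the outsiders $(\sigma,g')$ with $g'\ne g$ bid $b_\sigma$, and everyone else bids zero.

Let $x^*$ give reserve $0$ to team members and reserve $b_\sigma+\delta$ to each outsider $(\sigma,g)$. On profile $(\sigma,g)$ it admits only one outsider, namely $(\sigma,g)$. Every team member then has zero marginal contribution, so by~\eqref{eq:rev} the revenue is at least $db_\sigma$. The weighted revenue of $x^*$ is at least $dK$.

Now let $x\in\X_m$. Setting $\delta=0$ does not change whom $x$ admits, and so changes its revenue on each profile by at most $\Lambda\delta$. We may therefore analyze $\delta=0$. Call profile $(\sigma,g)$ \emph{exceptional} if $(\sigma,g)$ is the only admitted outsider with a positive bid. For each $\sigma$ at most one profile is exceptional, and its welfare is at most $db_\sigma$. These profiles contribute at most $d$ to the weighted revenue.

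On any other profile, all admitted members of $P_g$ can be served together with an admitted outsider of positive bid, if there is one. Each of these members has VCG price zero and pays his reserve. The revenue is thus at most
\[
b_\sigma+\sum_{p\in P_g}x_p\mathbf 1[x_p\le b_\sigma].
\]
For each of the $dK$ team members, $\sum_\sigma x_p\mathbf 1[x_p\le b_\sigma]/b_\sigma\le2$. So these profiles contribute at most $K+2d$.

Normalizing the weights and letting $\delta\to0$ gives $\gap_m(C)\ge(CdK-K-3d)/\sum_\sigma2^\sigma$. This bound is independent of $m$, and it is positive when $C>1/d+3/K$.
\end{proof}

Taking $K=d$ gives environments in which the best ratio is $O(1/\sqrt n)$.

\subsection{Recognizing the Learnable Environments}

The definition of $\kappa$ quantifies over all bid profiles, but the condition $\kappa\le1$ is local. Let $\cS$ be downward closed. Take $F\in\cS$ and a set $E$ of bidders outside $F$, each of whom can individually be added to $F$. The environment $\{I\subseteq E:F\cup I\in\cS\}$ is called a \emph{minor} of $\cS$. The next two results are proved in Appendix~\ref{app:proofs}.

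\begin{theorem}\label{thm:minor}
A downward-closed environment admits no-regret learning if and only if each of its minors on at most eight bidders does.
\end{theorem}

For single-minded bidders, the feasible sets are the independent sets of the \emph{conflict graph}, which joins two bidders whose bundles intersect.

\begin{theorem}\label{thm:graph}
A single-minded environment admits no-regret learning if and only if no connected component of its conflict graph contains three pairwise nonadjacent vertices.
\end{theorem}

\section{Learning with Arbitrary Truthful Auctions}\label{sec:improper}

We keep the same benchmark, but now let the learner pick any distribution over deterministic truthful auctions that respect $\cS$. As usual, losers pay nothing and winners pay their threshold bids.

\begin{theorem}\label{thm:improper}
With arbitrary truthful auctions, a ratio $\Omega(1/\log n)$ is attainable in every downward-closed environment. There are single-minded environments, with bundles of size at most two, in which every attainable ratio is $O(1/\log n)$.
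\end{theorem}

\begin{proof}
\emph{Impossibility.} Each of $2^K$ \emph{buyers} $p\in[2^K]$ wants item $p$. For each $p$ and $\sigma\in[K]$, a \emph{rival} $(p,\sigma)$ wants items $p$ and $0$. So $n=2^K(K+1)$, and at most one rival can be served. Hide the reserve of rival $(p,\sigma)$ in the initial interval $(2^{-\sigma},2^{1-\sigma}]$.

In each round, every buyer $p$ independently bids $2^{1-\sigma}$ with probability $2^{\sigma-K-1}$ for $\sigma\in[K]$, and otherwise bids zero. Rival $(p,\sigma)$ bids the upper endpoint of his current interval if $p$ bids $2^{1-\sigma}$, and the lower endpoint otherwise.

Give buyers reserve zero and rivals their hidden reserves. Serving all buyers is optimal, and a buyer who bids $2^{1-\sigma}$ pays at least the bid of his admitted rival, which exceeds $2^{-\sigma}$. The expected revenue per round is at least $2^K\sum_\sigma2^{\sigma-K-1}2^{-\sigma}=K/2$.

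Given the past, the laws of the two endpoints of an interval are within total variation distance $1/M$. So the bid profile is within distance $n/M$ of one in which all bids are independent. Under independence, each buyer faces a price independent of his bid, and pays at most $\max_\sigma2^{1-\sigma}2^{\sigma-K}=2^{1-K}$ in expectation. The rivals together pay at most $1$. Any truthful auction therefore earns at most $3+n^2/M$ in expectation, and no ratio above $6/K$ is attainable.

\emph{Attainability.} We associate a randomized auction with each $r'\in\X_m$. Order the bidders by decreasing $r'_i$, breaking ties by index. The \emph{leader} is the first bidder who meets his reserve; let $b$ be that reserve. If there is no leader, nobody is served. Otherwise, run one of the following, each with probability $1/3$:
\begin{enumerate}
\item VCG with reserves $r'$.
\item Serve only the leader, at price $b$.
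\item Pick a uniformly random power of two $\alpha\in[1/(2n),2n^2]$. Offer the price $\alpha b$ to all bidders after the leader, and serve a largest feasible set of those who accept, with fixed tie-breaking.
\end{enumerate}
All three are truthful. In the third, a bidder's offer is determined by the bidders before him, and his own bid matters only through whether he accepts.

Fix $r$ and $v$. Let $R=\rev(r,v)$ and $\eps=1/m$, and let $r'$ be $r$ rounded down. If there is no leader then $R=0$. Otherwise, every bidder admitted by $r'$ but not by $r$ bids at most $b+\eps$. So $\Delta\le n(b+\eps)$ in Lemma~\ref{lem:round}, and the lemma with $d=n$ gives $\rev(r',v)\ge R-n^2b-n^2\eps$. If $R\ge2n^2b$, the first auction earns at least $R/2-n^2\eps$.

Suppose $R<2n^2b$. Let $I$ be a feasible set of bidders after the leader with maximum total bid, and let $U=v(I)$. Under $r$, the leader pays at most $b+\eps+U$ and the others pay at most $U$ in total. Thus $R\le b+\eps+2U$. If $U<2b$, the second auction earns at least $(R-\eps)/5$.

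Finally suppose $U\ge2b$. If a member of $I$ bids at least $2n^2b$, the highest price in the third auction earns at least $n^2b>R/2$. If not, the members of $I$ who bid at least $b/n$ have total bid at least $U/2$, and each of them accepts some listed price of at least half his bid. The revenues at the different prices then sum to at least $U/4\ge(R-\eps)/10$.

There are $O(\log n)$ prices, so in every case the expected revenue is at least $\Omega(R/\log n)-n^2\eps$. Take $m=\lceil\sqrt T\rceil$ and run multiplicative weights on these $(m+1)^n$ auctions. Its regret is $O(n\sqrt{nT\log T})$, which completes the proof.
\end{proof}

The learner in this proof is not claimed to be oracle-efficient.

\section{Item Pricing with Limited Supply}\label{sec:pricing}

There are $k$ items, each in unit supply, with prices $a\in[0,1]^k$. In each round, $n$ unit-demand bidders with item values in $[0,1]$ arrive in order. Among the unsold items that he values positively, a bidder buys one of highest utility, provided this utility is nonnegative. Ties go to the lowest index. By~\cite[Theorem 3.8]{DHL}, Generalized FTPL is oracle-efficient and has regret $O(nk\sqrt T\log m)$ relative to the prices $\{1/m,\dots,1\}^k$.

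\begin{theorem}\label{thm:pricing}
Let $\beta=\min\{n,\sqrt k\}$. Relative to all real prices, Generalized FTPL has $\frac1{16\beta}$-regret $O(nk\sqrt T\log T)$. Every learner has $C$-regret $\Omega(T)$ for $C>10/\lfloor\beta\rfloor$.
\end{theorem}

Rounding can leave a cheap item unsold, and that item can then attract the buyer of an expensive one. The next lemma makes this unlikely by withholding most items. Applied with $\eps=1/\lceil\sqrt T\rceil$, it proves the first claim of the theorem.

\begin{lemma}
Let $1/\eps\ge2$ be an integer and $m=1/\eps^2$. For every $a$ there is a random $a'\in\{1/m,\dots,1\}^k$ such that $\E\,\rev(a',v)\ge\rev(a,v)/(16\beta)-2k\eps$ for every profile $v$.
\end{lemma}

\begin{proof}
Declare each item with $a_j\ge\eps$ \emph{open} independently with probability $p=1/(4\beta)$. An open item gets the price $(1-\eps)a_j$, rounded down to a multiple of $1/m$. All other items get price $1$.

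Fix $v$. Let $J$ be the set of items with $a_j\ge\eps$ that are sold under $a$, and let $i(j)$ be the buyer of $j\in J$. Let $E_j$ be the event that $j$ is open and, under $a'$, is still unsold after $i(j)$ leaves. On $E_j$, bidder $i(j)$ had positive utility for $j$, so he bought some other open item. Moreover, raising the price of $j$ to $1$ would change no choice up to and including his. Hence, for any other item $j_0\in J$,
\[
\Pr[E_j\mid j_0\text{ open}]\le\frac p{1-p}\Pr[\,i(j)\text{ buys an open item}\mid j_0\text{ open}].
\]
The bidders $i(j)$ are distinct, so the right-hand sides sum to at most $\frac43p\min\{n,1+kp\}\le\frac12$. Call $j_0$ \emph{good} if it is open and no $E_j$ with $j\ne j_0$ occurs. Each item of $J$ is good with probability at least $p/2$.

Let $j_0$ be good. If $E_{j_0}$ fails, then $j_0$ is sold under $a'$, at a price of at least $a_{j_0}-2\eps$. If $E_{j_0}$ holds, then $i(j_0)$ buys another open item $j$. This item was also available to him under $a$, since otherwise $E_j$ would hold. He weakly prefers $j_0$ under $a$ and $j$ under $a'$, so
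\[
\eps a_j+\eps^2\ge a_j-a_j'\ge a_{j_0}-a'_{j_0}\ge\eps a_{j_0}.
\]
It follows that $a'_j\ge a_{j_0}-3\eps$. In both cases we have assigned to $j_0$ a sale at a price of at least $a_{j_0}-3\eps$. Each sale is assigned at most twice, once through its item and once through its buyer. Therefore
\[
\E\,\rev(a',v)\ge\frac p4\sum_{j\in J}a_j-\frac32k\eps\ge\frac p4\rev(a,v)-2k\eps.\qedhere
\]
\end{proof}

\paragraph{Construction of the bidders:}
Let $K=\lfloor\beta\rfloor$; we may assume $K\ge2$. Use $K^2$ of the items, indexed by $(\sigma,g)\in[K]^2$. Put $b_\sigma=K^{\sigma-K}/2$, and hide the price of each item $(\sigma,g)$ in the initial interval $(b_\sigma,2b_\sigma]$.

In each round draw $g_1,\dots,g_K\in[K]$ uniformly and independently, and call the items $(\sigma,g_\sigma)$ \emph{marked}. Independently draw a level $\sigma$ with probability $1/(Zb_\sigma)$, where $Z=\sum_\sigma1/b_\sigma$. First, a \emph{blocker} arrives for each level $\sigma'<\sigma$. He values the marked item of level $\sigma'$ at the upper endpoint of its interval, and the other items of that level at their lower endpoints. Then a last bidder values each marked item of levels $1,\dots,\sigma$ at $2b_\sigma$. All other values are zero.

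\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:pricing}]
At the hidden prices, each blocker buys his marked item, and the last bidder pays at least $b_\sigma$. The expected revenue per round is at least $K/Z$.

Let $x$ be the learner's prices in round $t$. The intervals of one level have a common length $w$. Except with probability $3K^3/M$, within every level the numbers $\ell_{t,j}-x_j$, together with $0$, differ pairwise by more than $w$. Condition on $x$ and on intervals with this property. Marking an item raises its utility by only $w$, so a blocker's choice does not depend on which item is marked. Call a level \emph{lucky} if its blocker would buy its marked item. The expected number of lucky levels is at most $1$.

Now fix the marks. The learner's expected revenue is $1/Z$ times the sum, over $\sigma$, of its revenue when level $\sigma$ is drawn divided by $b_\sigma$. We bound this sum in three parts. Blockers pay at most $4b_\sigma/K$ in total, and so contribute at most $4$. The last bidder contributes at most $2$ for each lucky level.

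For the unlucky levels, let $\mu_\sigma$ be the least price of a marked item at an unlucky level $\sigma'\le\sigma$. If $\sigma$ is unlucky, the last bidder pays $\mu_\sigma\mathbf 1[\mu_\sigma\le2b_\sigma]$. Since $\mu_\sigma$ is nonincreasing and $b_\sigma$ grows by a factor of at least two per level, these payments contribute at most $4$. As $M\to\infty$, the learner thus earns at most $10/Z$ per round in expectation.
\end{proof}

\section{Additional Applications}\label{sec:additional}

\subsection{Welfare Maximization in Multi-Unit Auctions}\label{sec:units}

The learner divides $s$ units among $n\ge2$ bidders. It then sees their nondecreasing valuations $v_i:\mathbb N\to[0,1]$, with $v_i(0)=0$, and earns the total welfare. Theorem~7.1 of~\cite{DHL} gives $\frac12$-regret $O(n^4\sqrt T)$ for all $s$. The factor $1/2$ enters there through a polynomial-time approximation algorithm~\cite{DN}. The argument used for bilateral trade in~\cite{AFF} shows that it is needed whatever the running time.

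\begin{theorem}
For all integers $M\ge2$ and $T$, with $s=M^T+1$ units, every learner has $C$-regret at least $(2C-1-1/M)T$. So for $C>1/2$, no sublinear bound on $C$-regret holds uniformly in $s$.
\end{theorem}

\begin{proof}
Hide a point $z$ in the initial interval $(0,M^T]$; all endpoints are integers. In round $t$ let $v_1(q)=\mathbf 1[q>\ell_t]$ and $v_2(q)=\mathbf 1[q\ge s-u_t]$, and let the other valuations be zero. The allocation $(z,s-z)$ earns $2$ in every round. The learner earns more than $1$ only if bidder $1$'s share lies in $(\ell_t,u_t]$, which has probability at most $1/M$.
\end{proof}

\subsection{Bidding in Simultaneous Second-Price Auctions}\label{sec:sispa}

A bidder has a monotone valuation $v:2^{[k]}\to[0,1]$ with $v(\emptyset)=0$. He submits bids $x\in[0,1]^k$ against prices $y\in[0,1]^k$, wins the set $F=\{j:x_j>y_j\}$, and earns $v(F)-y(F)$. Answering a question from~\cite{DS}, Theorem~7.4 of~\cite{DHL} gives an oracle-efficient no-regret algorithm for discretized bids without overbidding. The discretization cannot be removed.

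\begin{theorem}
No-regret learning relative to all real bids is possible if and only if $v$ is additive.
\end{theorem}

\begin{proof}
Let $w_j=v(\{j\})$. If $v$ is additive, bidding $w$ has no regret. Otherwise take a minimal set $F$ with $\gamma=v(F)-w(F)\ne0$. Fix $j\in F$ and put $\theta=w_j+\gamma/2$. This lies in $(0,1)$, because both $w_j$ and $w_j+\gamma=v(F)-v(F\setminus\{j\})$ lie in $[0,1]$.

Consider two price vectors with $y_j=\theta$. In the first, all other prices are $1$. In the second, prices are $0$ on $F\setminus\{j\}$ and $1$ outside $F$. Against one of them, every bid that loses $j$ is suboptimal by at least $|\gamma|/2$. Against the other, the same holds for every bid that wins $j$. In the latter vector raise $y_j$ to $\theta+\delta$, where $(\theta,\theta+\delta]$ contains no multiple of $1/m$.

A bid of $\theta+\delta$ on $j$, with any positive bids on the other items, is optimal against both vectors. A grid bid wins $j$ against both or against neither. Thus $\gap_m(1)\ge|\gamma|/4$ for all $m$. This is a threshold problem with $\Lambda=k$, so Theorem~\ref{thm:grid} gives $\reg_1(T)\ge|\gamma|T/4$.
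\end{proof}

For a unit-demand bidder who values two items at $1$ each, the benchmark bids in this proof can be taken close to $(1/2,1/4)$. So the lower bound persists when overbidding is forbidden.

\section{Conclusion}

For reserve prices in downward-closed environments, running Generalized FTPL on a grid is minimax optimal up to $\tilde O(\sqrt T)$. No-regret learning extends past matroids, to exactly the environments in which a bidder has at most one supporter at a time. Beyond that point the worst-case ratio is the reciprocal of the number of supporters.

Several questions remain. We have bounded the size of the excluded minors but have not listed them. We do not know which environments admit no-regret learning when arbitrary truthful auctions are allowed. Finally, it would be interesting to attain the logarithmic ratio of Theorem~\ref{thm:improper} using only an offline oracle for reserves.

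\appendix

\section{Further Related Work}\label{app:related}

\paragraph{Online Learning.}
That real thresholds cannot be learned online is classical~\cite{Littlestone}. Gupta and Roughgarden~\cite{GR} used nested random intervals to rule out worst-case online parameter tuning, and our hidden point is their device. Linear regret is also known for sequential posted pricing with adversarial values~\cite{SW}. The work closest in spirit to ours is that of Azar, Fiat and Fusco~\cite{AFF}, who found the exact ratio $1/2$ for adversarial bilateral trade. Theorem~\ref{thm:grid} turns this style of argument into a converse that holds for every threshold problem.

Positive results for discontinuous payoffs typically assume that the discontinuities are dispersed~\cite{BDV} or that the payoff is one-sided Lipschitz~\cite{DGSW}. Theorem~\ref{thm:char} identifies when VCG revenue has the latter property, and shows that nothing weaker suffices. Subsequent work on Generalized FTPL~\cite{WHMA,BS} refines its regret for finite classes, which is a separate question from whether a finite class is enough.

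\paragraph{Auction Design.}
The constant-factor guarantees for bidder-specific reserves, both online~\cite{RW,NGWSB} and offline~\cite{DGP,DPS}, address computational hardness. The losses studied here persist with unlimited computation.

Dughmi, Roughgarden and Sundararajan~\cite{DRS} characterized revenue monotonicity of VCG by matroids. Our condition differs because the entering bidder faces a reserve equal to his bid. The parameter $\kappa$ resembles the supermodular degree of Feige and Izsak~\cite{FI}, which counts the elements that complement a given one in any context. We count only those that do so at the same profile.

Three further ideas are borrowed. Equal-revenue distributions are a standard source of lower bounds for truthful auctions~\cite{GHKSW}. The proportional discount in Section~\ref{sec:pricing} is a known rounding method, attributed to Nisan in~\cite{BBHM}. Comparing two runs that differ in one item is familiar from the analysis of online matching~\cite{DJK}.

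\section{Omitted Proofs from Section~\ref{sec:vcg}}\label{app:proofs}

By Theorem~\ref{thm:char}, both statements concern the condition $\kappa\le1$.

\subsection{Proof of Theorem~\ref{thm:minor}}

Prices in the minor defined by $F$ and $E$ are prices in $\cS$ when the bidders in $F$ bid very high and those outside $F\cup E$ bid zero. So taking a minor cannot increase $\kappa$. A minor of a minor is a minor. It therefore suffices to show that $n\le8$ when $\kappa(\cS)\ge2$ and every minor on fewer bidders has $\kappa\le1$.

Identify sets with their indicator vectors, and call two feasible sets \emph{adjacent} if they span an edge of the convex hull of $\cS$. We first claim that if $X,Y$ are adjacent and $|X\setminus Y|\ge3$, then $X\triangle Y=[n]$.

Choose weights $w$ whose only maximizers are $X$ and $Y$. They are nonnegative on $X\cup Y$, by downward closure. In the minor with $F=X\cap Y$ and $E=X\triangle Y$, the only maximizers are $X\setminus Y$ and $Y\setminus X$. Take distinct $i,j\in X\setminus Y$. In this minor, zeroing $w_j$ leaves $W(w_{-i})=w(Y\setminus X)$ unchanged, and strictly lowers the best weight of a set containing $i$. So $j$ supports $i$, and the minor has $\kappa\ge2$. Minimality proves the claim.

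\emph{Case 1: such a pair $X,Y$ exists.} The hull has dimension $n\ge3$, so the edge $XY$ lies in a two-dimensional face. Let $Z$ be a third vertex of this face. The sets $X\triangle Z$ and $Y\triangle Z$ are nonempty and partition $[n]$. The only $0/1$ points in the plane of the face are therefore $X$, $Y$, $Z$ and $[n]\setminus Z$. The last is infeasible, since its midpoint with $Z$ is the midpoint of the edge $XY$. So the face is a triangle, and $Z$ is adjacent to both $X$ and $Y$. By the claim, $|X\triangle Z|\le4$ and $|Y\triangle Z|\le4$. Hence $n\le8$.

\emph{Case 2: $|X\setminus Y|\le2$ for all adjacent $X,Y$.} Let distinct bidders $j,j'$ support $i$ at $v$. After perturbing $v$ and resetting $v_i$, we may assume that all bids are positive, all subsets have distinct total bids, and
\[
\tau_i(v)<v_i<\min\{\tau_i(v_{-j}),\tau_i(v_{-j'})\}.
\]
The optimal set $I$ contains $i$. The best set $I_j$ that avoids $j$ does not contain $i$, so $j\in I$. Lowering $v_j$ until $I$ and $I_j$ tie makes them the only maximizers, so they are adjacent. Thus $I\setminus I_j=\{i,j\}$ and $|I_j\setminus I|\le2$. The same holds for $j'$.

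Take the minor with $F=I\setminus\{i,j,j'\}$ and $E=(I\cup I_j\cup I_{j'})\setminus F$. It has at most seven bidders and retains all three optimal sets, so $j$ and $j'$ still support $i$. By minimality, $n\le7$. \qed

\subsection{Proof of Theorem~\ref{thm:graph}}

The price $\tau_i$ depends only on the component of $i$. If at most two bidders can be served in each component, then $\kappa\le1$ by Example~\ref{ex:kappa}.

Conversely, among pairwise nonadjacent triples $i,j,j'$ within one component, choose one that minimizes $\mathrm{dist}(i,j)+\mathrm{dist}(i,j')$. We claim that both distances equal $2$. Suppose $\mathrm{dist}(i,j)\ge3$, and let $p$ be the vertex at distance $2$ from $i$ on a shortest path to $j$. If $p$ is equal or adjacent to $j'$, then $\mathrm{dist}(j',j)<\mathrm{dist}(i,j)$, and exchanging the roles of $i$ and $j'$ lowers the sum. Otherwise, replacing $j$ by $p$ lowers it. This proves the claim.

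Let $c$ be a common neighbor of $i$ and $j$, and $c'$ a common neighbor of $i$ and $j'$. Unspecified bids below are zero. If $c$ is adjacent to $j'$, set $v_j=v_{j'}=1$ and $v_c=2$; the case where $c'$ is adjacent to $j$ is symmetric. Otherwise $c\ne c'$, and we set $v_j=v_{j'}=v_c=v_{c'}=1$. In each case $\tau_i(v)=0$ and $\tau_i(v_{-j})=\tau_i(v_{-j'})=1$, so $\kappa\ge2$. \qed

\end{document}
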